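# Suprema over Sobolev sub-level sets and a converse of the Brezis–Oswald theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f\ge 0$ be continuous and $p$-sublinear, with primitive $F$. Ricceri proved a Jensen-like identity for the functional $\int_\Omega F(v)\,dx$ on $W^{1,p}_0(\Omega)$, assuming that $f(\xi)/\xi^{p-1}$ is decreasing. This is the Brezis–Oswald condition for uniqueness of positive solutions of $-\Delta_pu=\lambda f(u)$. We ask whether monotonicity is forced when the identity, or uniqueness, is required in every bounded domain of $\mathbf R^n$. The answer is yes exactly when $p\le n$. In that range we characterize the admissible $f$. For $p>n$ we prove a uniqueness theorem, valid for all domains and all $\lambda$, which allows $f(\xi)/\xi^{p-1}$ to oscillate at every scale. The same theorem holds for the Laplacian in convex domains and in simply connected plane domains.

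**Key words:** Integral functional; sub-level set; Brezis–Oswald condition; uniqueness; perforated domain.

**2020 Mathematics Subject Classification:** 35A02; 35J92; 35B27; 49J45.

&nbsp;

Throughout, $n\ge2$, $p>1$, $p'=p/(p-1)$, and a *domain* is a bounded connected open subset of $\mathbf R^n$ with smooth boundary. We write $\mathcal A$ for the class of continuous functions $f:\mathbf R\to[0,+\infty[$ which vanish on $]-\infty,0]$ and satisfy
$$\liminf_{\xi\to+\infty}f(\xi)>0,\qquad \lim_{\xi\to+\infty}\frac{f(\xi)}{\xi^{p-1}}=0 .$$
For $f\in\mathcal A$, put $F(\xi)=\int_0^\xi f(s)\,ds$ and, for $\xi>0$, $g(\xi)=f(\xi)/\xi^{p-1}$.

Given a domain $\Omega$ and $\lambda>0$, consider the problem
$$-\mathrm{div}(|\nabla u|^{p-2}\nabla u)=\lambda f(u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1}$$
and its energy
$$J_{\Omega,\lambda}(v)=\frac1p\int_\Omega|\nabla v|^p-\lambda\int_\Omega F(v),\qquad v\in W^{1,p}_0(\Omega).$$
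This functional is $C^1$ and coercive, attains its infimum, and satisfies the Palais–Smale condition. Its non-zero critical points are the positive weak solutions of (1). They lie in $C^1(\overline\Omega)$ and are comparable with $\mathrm{dist}(\cdot,\partial\Omega)$ ([11], [19]).

For a bounded open set $D$ and $r>0$, set
$$S_D(r)=\sup\Big\{\int_DF(v):v\in W^{1,p}_0(D),\ \int_D|\nabla v|^p\le r\Big\}.$$
Since $F$ is non-decreasing and vanishes on $]-\infty,0]$, one may restrict the supremum to non-negative $v$ with $\int_D|\nabla v|^p=r$.

We say that *Ricceri's identity holds in $\Omega$* if, for every $\sigma$-finite measure space $(T,\mathcal F,\mu)$, every non-negative $\gamma\in L^\infty(T)\cap L^1(T)\setminus\{0\}$ and every $r>0$,
$$\sup_{u\in V_{\gamma,r}}\int_T\gamma(t)\Big(\int_\Omega F(u(t))\,dx\Big)d\mu=S_\Omega(r)\int_T\gamma\,d\mu, \tag{2}$$
where
$$V_{\gamma,r}=\Big\{u\in L^p(T,W_0^{1,p}(\Omega)):\int_T\gamma(t)\Big(\int_\Omega|\nabla u(t)|^pdx\Big)d\mu\le r\int_T\gamma\,d\mu\Big\}.$$

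Theorem 6 of [16] gives (2) in every domain when $g$ is decreasing. This is the hypothesis of the uniqueness theorem of Brezis and Oswald [5] and of Díaz and Saá [10], and it makes no reference to $\Omega$. Is it forced by the validity of (2), or of uniqueness, in all domains? Our two main results show that the answer depends on how $p$ compares with $n$.

**THEOREM 1.** – *Let $p\le n$ and $f\in\mathcal A$. The following are equivalent:*

*(a) $g$ is non-increasing;*

*(b) Ricceri's identity holds in every domain.*

*The following are also equivalent:*

*(c) $g$ is non-increasing and is not constant in any right neighbourhood of $0$;*

*(d) for every domain $\Omega$ and every $\lambda>0$, $J_{\Omega,\lambda}$ has a unique global minimum;*

*(e) for every domain $\Omega$ and every $\lambda>0$, problem (1) has at most one positive solution.*

For $0\le\sigma<p-1$ and $M,\varepsilon>0$, let $\mathcal A(\sigma,M,\varepsilon)$ consist of those $f\in\mathcal A$ which are positive and $C^1$ in $]0,+\infty[$ and satisfy
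$$|\xi f'(\xi)|\le Mf(\xi),\qquad f(t\xi)\le(1+\varepsilon)\,t^\sigma f(\xi)\qquad(\xi>0,\ t\ge1). \tag{3}$$
When $M>p-1$, this class contains functions for which $g$ is not monotone, however small $\varepsilon$ is.

**THEOREM 2.** – *Let $p>n$, $0\le\sigma<p-1$ and $M>0$. There is $\varepsilon=\varepsilon(n,p,\sigma,M)>0$ with the following property. For every $f\in\mathcal A(\sigma,M,\varepsilon)$, every domain $\Omega$ and every $\lambda>0$, problem (1) has exactly one positive solution, and Ricceri's identity holds in $\Omega$.*

We shall use three known results. The first is Theorem 1 of [16], applied as in the proof of Theorem 6 there. The second is Corollary 1 of [15]. The third is the theorem on periodically perforated domains ([7] for $p=2$, [3] for $p<n$, [18] for $p=n$).

**THEOREM A.** – *If $J_{\Omega,\lambda}$ has a unique global minimum for each $\lambda>0$, then Ricceri's identity holds in $\Omega$.*

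**THEOREM B.** – *A $C^1$ functional on a Banach space which satisfies the Palais–Smale condition and has two local minima has a third critical point.*

**THEOREM C.** – *Let $p\le n$, let $B$ be an open ball and let $c>0$. There are radii $r_i=o(1/i)$ such that the sets $D_i=B\setminus\bigcup_{z\in\mathbf Z^n}\overline B(z/i,r_i)$ have the following property. If $v_i\in W^{1,p}_0(D_i)$, extended by zero, converge in $L^p(B)$ to $v\in W^{1,p}_0(B)$, then*
$$\liminf_{i\to\infty}\int_B|\nabla v_i|^p\ge\int_B(|\nabla v|^p+c|v|^p).$$
*For each $v\in W_0^{1,p}(B)$ there is such a sequence along which the integrals on the left converge to the right-hand side.*

Two elementary lemmas are also needed.

**LEMMA 1.** – *Ricceri's identity holds in $\Omega$ if and only if $S_\Omega$ is concave.*

PROOF. Taking for $T$ a set of two points, with arbitrary weights, we see that (2) implies concavity. Conversely, let $S_\Omega$ be concave and fix $r>0$. For some $\kappa\ge0$,
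$$\int_\Omega F(v)\le S_\Omega(r)+\kappa\Big(\int_\Omega|\nabla v|^p-r\Big)\qquad\text{for all }v\in W_0^{1,p}(\Omega).$$
Integrating over $T$ gives "$\le$" in (2). For "$\ge$", let $v$ be admissible for $S_\Omega(r)$. Use the functions equal to $v$ on $T_i$ and to $0$ elsewhere, where the sets $T_i$ have finite measure and increase to $T$. △

**LEMMA 2.** – *Let $u,v$ be positive solutions of (1), and put $\alpha=\nabla u/u$, $\beta=\nabla v/v$. Then*
$$\int_{\{v>u\}}u^p\,(|\beta|^{p-2}\beta-|\alpha|^{p-2}\alpha)\cdot(\beta-\alpha)\le\frac\lambda p\int_\Omega(g(v)-g(u))(v^p-u^p)^+ .$$

PROOF. This is the computation of [10], with the remainder kept. Since $u/v$ and $v/u$ are bounded, we may test the equation for $v$ with $(v^p-u^p)^+/v^{p-1}$ and that for $u$ with $(v^p-u^p)^+/u^{p-1}$. Subtracting, we get
$$\lambda\int_\Omega(g(v)-g(u))(v^p-u^p)^+=\int_{\{v>u\}}\big(v^p\mathcal R(\beta,\alpha)+u^p\mathcal R(\alpha,\beta)\big),$$
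where $\mathcal R(\beta,\alpha)=|\beta|^p-|\alpha|^p-p|\alpha|^{p-2}\alpha\cdot(\beta-\alpha)\ge0$. Now replace $v^p$ by $u^p$ on the right. △

*Proof of Theorem 1.* Put $G(t)=F(t^{1/p})$ for $t\ge0$. Since $G'(t)=g(t^{1/p})/p$, condition (a) means that $G$ is concave.

*(a) implies (b).* Given non-negative $v_0,v_1\in W_0^{1,p}(\Omega)$ and $t\in[0,1]$, let $v=((1-t)v_0^p+tv_1^p)^{1/p}$. By Hölder's inequality, $|\nabla v|^p\le(1-t)|\nabla v_0|^p+t|\nabla v_1|^p$. By the concavity of $G$, $F(v)\ge(1-t)F(v_0)+tF(v_1)$. So $S_\Omega$ is concave, and Lemma 1 applies.

*(b) implies (a).* Assume that (b) holds and that $G$ is not concave. We reach a contradiction in three steps.

*Step 1: a potential with two wells.* Note that $G(t)\to+\infty$ and $G(t)/t\to0$ as $t\to+\infty$. Let $\widehat G$ be the infimum of the affine majorants of $G$. Choose $t_0>0$ with $\widehat G(t_0)>G(t_0)$, and let $\ell(t)=\ell(0)+ct/p$ be a supporting line of $\widehat G$ at $t_0$. Since $\ell\ge G$, we have $c>0$. Put
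$$W(\xi)=\ell(\xi^p)-F(\xi)\quad(\xi\ge0),\qquad Z=W^{-1}(0).$$
Then $W\ge0$, $W(t_0^{1/p})>0$, and $W(\xi)/\xi^p\to c/p$ at infinity. In particular, $Z$ is compact.

The set $Z$ has points on both sides of $t_0^{1/p}$. Otherwise, for small $\tau>0$, one of the two functions $\ell(t)-\tau^2\pm\tau(t-t_0)$ would be an affine majorant of $G$ smaller than $\widehat G$ at $t_0$. So there are $\xi_1,\xi_2\in Z$ such that
$$\xi_1^p<t_0<\xi_2^p,\qquad W>0\ \text{ in }\ ]\xi_1,\xi_2[ .$$

*Step 2: perforation.* Let $B_R$ be the ball of radius $R$ centred at $0$, and put
$$\Psi(v)=\int_{B_R}(|\nabla v|^p+c|v|^p),\qquad \Sigma_R(r)=\max\Big\{\int_{B_R}F(v):v\in W_0^{1,p}(B_R),\ \Psi(v)\le r\Big\}.$$
We claim that $\Sigma_R$ is concave. Let $D_i$ be given by Theorem C for $B=B_R$. For large $i$ the set $D_i$ is connected, so it is the union of an increasing sequence of domains $\Omega_j$. By density of test functions, $S_{D_i}=\lim_jS_{\Omega_j}$. Hence $S_{D_i}$ is concave, by (b) and Lemma 1.

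The functional $\int_{B_R}F(v)$ is continuous on $L^p(B_R)$. Therefore the first assertion of Theorem C and Rellich's theorem give $\limsup_iS_{D_i}(r)\le\Sigma_R(r)$. The second assertion, applied to functions with $\Psi(v)<r$, gives $\liminf_iS_{D_i}(r)\ge\Sigma_R(r)$. The claim follows.

*Step 3: large balls.* For non-negative $v\in W_0^{1,p}(B_R)$, put
$$\rho_R(v)=\frac{\Psi(v)}{c|B_R|},\qquad E_R(v)=\frac1{|\partial B_R|}\int_{B_R}\Big(\frac1p|\nabla v|^p+W(v)\Big).$$
Choose a maximizer $v_R\ge0$ for $\Sigma_R(ct_0|B_R|)$ with $\rho_R(v_R)=t_0$. The last integral equals $\ell(0)|B_R|+\Psi(v)/p-\int_{B_R}F(v)$. So a supporting line of $\Sigma_R$ at $ct_0|B_R|$ provides $a_R\in\mathbf R$ such that
$$E_R(v_R)+a_R(\rho_R(v)-t_0)\le E_R(v)\qquad\text{for all }v\ge0. \tag{4}$$

Fix $\xi\in Z$ and $\tau>0$. Let $y$ solve $y'=(p'(W(y)+\tau))^{1/p}$, $y(0)=0$, until it reaches $\xi$, and let $y=\xi$ afterwards. Then $(y')^p/p+W(y)\le(y')^p$ almost everywhere. Hence, for large $R$, the function $v(x)=y(R-|x|)$ satisfies
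$$E_R(v)\le\int_0^\xi(p'(W(s)+\tau))^{1/p'}ds,$$
and $\rho_R(v)\to\xi^p$ as $R\to+\infty$.

Insert these functions in (4), first for $\xi=\xi_1$ and $\xi=\xi_2$. Since $E_R(v_R)\ge0$, we find that $a_R$, and then $E_R(v_R)$, stay bounded. Along a sequence $R\to+\infty$ they converge to numbers $a$ and $E_\infty$. Using all $\xi\in Z$ and letting $\tau\to0$, we obtain
$$E_\infty+a(\xi^p-t_0)\le\Gamma(\xi):=\int_0^\xi(p'W(s))^{1/p'}ds\qquad(\xi\in Z). \tag{5}$$

Let $\nu_R$ be the distribution of $v_R$ under the normalized Lebesgue measure of $B_R$. As $E_R(v_R)$ is bounded,
$$\int W\,d\nu_R\to0,\qquad \frac1{|B_R|}\int_{B_R}|\nabla v_R|^p\to0.$$
In view of the growth of $W$, a subsequence of $\nu_R$ converges weakly, together with its $p$-th moments, to a probability measure $\nu$ carried by $Z$. Thus $\int\xi^pd\nu=t_0$, and integrating (5) gives $E_\infty\le\int\Gamma\,d\nu$.

Put $\theta_R(s)=\nu_R(]s,+\infty[)$ and $\theta(s)=\nu(]s,+\infty[)$, so that $\theta_R\to\theta$ almost everywhere. On $]\xi_1,\xi_2[$ the function $\theta$ is constant. This constant is neither $0$ nor $1$, because $\xi_1^p<t_0<\xi_2^p$. By Young's inequality, the coarea formula and the isoperimetric inequality,
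$$E_R(v_R)\ge\frac1{|\partial B_R|}\int_{B_R}(p'W(v_R))^{1/p'}|\nabla v_R|\ge\int_0^\infty(p'W(s))^{1/p'}\theta_R(s)^{\frac{n-1}n}ds .$$
Fatou's lemma now yields the contradiction
$$E_\infty\ge\int_0^\infty(p'W)^{1/p'}\theta^{\frac{n-1}n}ds>\int_0^\infty(p'W)^{1/p'}\theta\,ds=\int\Gamma\,d\nu\ge E_\infty .$$

*(c) implies (e).* Let $u,v$ be positive solutions. By Lemma 2, applied in both orders, $\nabla\log(v/u)=0$. So $v=tu$, and we may suppose $t\ge1$. The equations give $g(t\xi)=g(\xi)$ for all $\xi\in\,]0,\max u]$. If $t>1$, the monotone function $g$ is then constant on $]0,\max u]$, against (c).

*(e) implies (d).* By Theorem B, two global minima would produce three critical points, hence two positive solutions.

*(d) implies (c).* By Theorem A, (b) holds, and so $g$ is non-increasing. Suppose that $g$ equals a constant $g_0$ near $0$; necessarily $g_0>0$. Let $\lambda_1$ be the principal eigenvalue of the $p$-Laplacian in some domain $\Omega$. Then $J_{\Omega,\lambda_1/g_0}$ is non-negative and vanishes at all small multiples of the positive eigenfunction, against (d). △

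REMARK 1. – The implications from (a) to (b) and from (c) to (e) rest on the classical argument of [5] and [10]; see [14] for a recent general form. The new part of Theorem 1 is the necessity. The closest earlier result that we know is Proposition 1.4 of [4]: for $p=2$ and each domain, *some* nonlinearity with $f(\xi)\le f'(0)\xi$ has several positive solutions. Theorem 1 reverses the quantifiers. For *each* $f\in\mathcal A$ violating (a), there are a domain and a $\lambda$ for which the energy has two global minima.

REMARK 2. – Perforated balls are used in [6], in the same range $p\le n$, to show that Pólya's inequality is sharp. Here they reduce the question to the scalar function $c\xi^p/p-F(\xi)$, of the kind treated in Theorem 7 of [16]. The volume-order term of $\Sigma_R$ sees only $\widehat G$, which is concave. For this reason Step 3 passes to the surface term, using the standard estimates for phase transitions [13].

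We turn to Theorem 2. In the next two lemmas, $f\in\mathcal A$ is positive and $C^1$ in $]0,+\infty[$, $u$ is a positive solution of (1) with $\lambda=1$, and $P=|\nabla u|$. By Schauder theory, $u$ is $C^2$ in $\{P>0\}$. For a Lipschitz function $\phi$ with compact support in $\Omega$, put
$$Y(\phi)=\int_{\{P>0\}}P^{p-2}\min\{1,P^{-2}\}\,|D^2u|^2\phi^2 .$$
The assumption $p>n$ enters through the following estimate.

**LEMMA 3.** – *If $p>n$, then*
$$Y(\phi)\le C(n,p)\int_\Omega\Big(P^{p-2}|\nabla\phi|^2+\big(|f'(u)|+f(u)^2\big)\phi^2\Big).$$
*If $p=2$, then in every dimension*
$$Y(\phi)\le C\int_\Omega P^2\big(|\nabla\phi|^2+|f'(u)|\phi^2\big).$$

PROOF. In $\{P>0\}$, put $e=\nabla u/P$ and $A=I+(p-2)e\otimes e$. There each derivative $u_i$ is a weak solution of
$$-\mathrm{div}(P^{p-2}A\nabla u_i)=f'(u)u_i .$$
Let $b\ge0$ be a Lipschitz function on $[0,+\infty[$ vanishing near $0$. Test with $u_i\,b(P)\phi^2$ and sum over $i$. Writing $a=e\cdot D^2u\,e$, we get
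$$\int P^{p-2}\mathcal B\,\phi^2=-2\int P^{p-1}b\,\phi\,A\nabla P\cdot\nabla\phi+\int f'(u)P^2b\,\phi^2, \tag{6}$$
where
$$\mathcal B=b\big(|D^2u|^2+(p-2)|\nabla P|^2\big)+Pb'\big(|\nabla P|^2+(p-2)a^2\big).$$
Let $b_0$ be a non-decreasing Lipschitz function which vanishes near $0$ and equals $1$ on $[1/2,+\infty[$.

Suppose $p>n$, so that $p>2$, and take $b(s)=b_0(s)\min\{1,s^{-2}\}$. Almost everywhere in $\{0<P\le1\}$ we have $\mathcal B\ge b|D^2u|^2$. Where $P>1$ we have $Pb'=-2b$. In an orthonormal frame whose first vector is $e$, write
$$D^2u=\begin{pmatrix}a&y^{\top}\\ y&\Lambda\end{pmatrix}.$$
Then $|\nabla P|^2=a^2+|y|^2$, and so
$$\mathcal B/b=|\Lambda|^2+(p-2)|y|^2-(p-1)a^2 .$$
The equation reads $(p-1)a+\mathrm{tr}\,\Lambda=-f(u)P^{2-p}$. Hence
$$(p-1)a^2\le\frac{\big(\sqrt{n-1}\,|\Lambda|+f(u)P^{2-p}\big)^2}{p-1}.$$
Since $n-1<p-1$, there are $c_1,C_1>0$, depending only on $n,p$, such that
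$$\mathcal B/b\ge c_1|D^2u|^2-C_1f(u)^2P^{4-2p}\qquad\text{where }P>1 .$$
In (6), the last term contributes at most $C_1\int_{\{P>1\}}f(u)^2P^{-p}\phi^2\le C_1\int f(u)^2\phi^2$. Apply Young's inequality to the first term on the right of (6), using $|\nabla P|\le|D^2u|$ and $P^2b\le1$. The estimate follows on letting $b_0$ increase to $1$.

If $p=2$, take $b=b_0$. Then $\mathcal B\ge b|D^2u|^2$ throughout $\{P>0\}$, and we conclude in the same way. △

The next lemma says that a small function of $u$ with bounded derivative contributes little to the inequality of Lemma 2.

**LEMMA 4.** – *Let $p\ge2$, $f(1)=1$ and $|\xi f'(\xi)|\le Mf(\xi)$. Let $k:\mathbf R\to[0,\varepsilon]$ be $L$-Lipschitz. Let $w,z\ge0$ be locally Lipschitz in $\Omega$, with $z$ compactly supported in $U=\{|\log u|<1\}$. Put*
$$\Theta=k(\log u+w)-k(\log u),\qquad E=\int_\Omega\Big(P^{p-2}\big(z^2|\nabla w|^2+w^2|\nabla z|^2\big)+z^2w^2\Big).$$
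*Then, for each $\tau\in\,]0,1[$,*
$$\Big|\int_\Omega z^2uf(u)\,w\,\Theta\Big|\le(C\tau+C_\tau\varepsilon)\big(E+Y(zw)\big),$$
*where $C$ depends only on $n,p,M,L$, and $C_\tau$ also on $\tau$.*

PROOF. In $U$, the functions $u$, $f(u)$, $1/f(u)$ and $|f'(u)|$ are bounded in terms of $M$. Put $\phi=zw$ and $Y=Y(\phi)$, and note that $\int(P^{p-2}|\nabla\phi|^2+\phi^2)\le2E$.

Since $1/s$ is not integrable at $0$, there is a smooth $\chi:[0,+\infty[\,\to[0,1]$, vanishing near $0$ and equal to $1$ on $[\tau,+\infty[$, with $0\le s\chi'(s)\le\tau$. The function $\chi(P)$ is $C^1$ in $\Omega$. We split the integral by means of $1=(1-\chi(P))+\chi(P)$.

*Small gradients.* Testing (1) with $(1-\chi(P))\phi^2$, we get
$$\int f(u)(1-\chi(P))\phi^2\le2\int_{\{P<\tau\}}P^{p-1}\phi|\nabla\phi|+\tau\int_{\{0<P<\tau\}}P^{p-2}|D^2u|\phi^2\le C\tau(E+Y).$$
As $|\Theta|\le Lw$, it follows that
$$\Big|\int(1-\chi(P))z^2uf(u)w\Theta\Big|\le C\tau(E+Y). \tag{7}$$

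*Large gradients.* Put
$$K=\int_{\log u}^{\log u+w}k(s)\,ds,\qquad X=\chi(P)\,u^2f(u)\frac{\nabla u}{P^2}.$$
Then $0\le K\le\varepsilon w$, the field $X$ is $C^1$, and
$$X\cdot\nabla K=\chi(P)uf(u)\Theta+k(\log u+w)\,X\cdot\nabla w .$$
Multiply by $z^2w$ and integrate the left-hand side by parts. This gives
$$\Big|\int\chi(P)z^2uf(u)w\Theta\Big|\le\varepsilon\int\Big(\phi^2|\mathrm{div}X|+2\phi|X|\big(z|\nabla w|+w|\nabla z|\big)\Big). \tag{8}$$
On the support of $X$, the function $P$ is bounded below in terms of $\tau$. So, on the part of this support lying in $U$,
$$|X|\le C_\tau P^{\frac{p-2}2},\qquad|\mathrm{div}X|\le C_\tau\big(1+P^{-2}|D^2u|\big),\qquad P^{-4}\le C_\tau P^{p-2}\min\{1,P^{-2}\}.$$
Hence the right-hand side of (8) is at most $C_\tau\varepsilon(E+Y)$. Together with (7), this proves the lemma. △

*Proof of Theorem 2.* We take $\varepsilon\le1$. By (3), $F(\xi)/\xi^p\to+\infty$ as $\xi\to0^+$. So $\inf J_{\Omega,\lambda}<0$, and every global minimum is a positive solution. In view of Theorem A, only uniqueness remains to be proved. Since (3) is unchanged when $f$ is multiplied by a positive constant, we may assume $\lambda=1$.

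Let $u,v$ be positive solutions. Put $P=|\nabla u|$, $w=(\log(v/u))^+$, $\delta=p-1-\sigma$, and
$$Q=\int_\Omega u^2P^{p-2}|\nabla w|^2,\qquad N=\int_\Omega uf(u)w^2 .$$
Both integrals are finite, because $w$ and $u|\nabla w|$ are bounded. By symmetry, it suffices to show that $N=0$.

*Step 1: isolating the oscillation.* Put
$$h(t)=\log\big(e^{-\sigma t}f(e^t)\big),\qquad k(t)=h(t)-\inf_{s\le t}h(s).$$
By (3), $0\le k\le\varepsilon$ and $k$ is $L$-Lipschitz with $L=2(M+p)$. Moreover, $h-k$ is non-increasing. So, with $\Theta=k(\log u+w)-k(\log u)$, we have
$$|\Theta|\le\min\{\varepsilon,Lw\},\qquad g(v)\le e^{\Theta-\delta w}g(u)\quad\text{in }\{v>u\}.$$
We claim that, if $\varepsilon$ is small in terms of $p,\delta,L$, then
$$(e^{\Theta-\delta w}-1)\,\frac{e^{pw}-1}p\le w\Theta-\frac\delta2w^2 . \tag{9}$$
Where $w\le\sqrt\varepsilon$, the left-hand side is $w\Theta-\delta w^2+O(w^3)$, and (9) follows. Where $w\ge\sqrt\varepsilon$, we have $e^\varepsilon-1\le\frac14(1-e^{-\delta w})$. As $p\ge\delta$, the left-hand side of (9) is then at most
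$$-\frac3{4\delta}(1-e^{-\delta w})(e^{\delta w}-1)\le-\frac34\delta w^2,$$
while $w\Theta\ge-\sqrt\varepsilon\,w^2\ge-\delta w^2/4$. This proves the claim.

For $p\ge2$, one has $(|\beta|^{p-2}\beta-|\alpha|^{p-2}\alpha)\cdot(\beta-\alpha)\ge\frac12|\alpha|^{p-2}|\beta-\alpha|^2$. So Lemma 2 and (9) give
$$\frac12Q+\frac\delta2N\le\int_\Omega uf(u)\,w\,\Theta . \tag{10}$$
Also, testing the equation for $u$ with $uw^2$ and using Young's inequality, we get
$$\int_\Omega P^pw^2\le4Q+2N. \tag{11}$$

*Step 2: localization in the values of $u$.* Fix $\zeta\in C_c^\infty(]-1,1[)$ with $\zeta\ge0$ and $\sum_{j\in\mathbf Z}\zeta(t-j)^2=1$. Put $U_j=\{|\log u-j|<1\}$ and
$$I_j=\int_\Omega\zeta(\log u-j)^2uf(u)w\Theta,\qquad \mathcal E_j=\int_{U_j}\Big(u^2P^{p-2}|\nabla w|^2+\big(P^p+uf(u)\big)w^2\Big).$$
Let $\eta=\min\{1,\delta\}/30$. We claim that, if $\varepsilon$ is small in terms of $n,p,\sigma,M$, then
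$$|I_j|\le\eta\,\mathcal E_j\qquad\text{for all }j. \tag{12}$$

Replace $u(x)$, $w(x)$, $k(t)$ and $f(\xi)$ by $e^{-j}u(\kappa x)$, $w(\kappa x)$, $k(t+j)$ and $f(e^j\xi)/f(e^j)$, where $\kappa^p=1/g(e^j)$. The equation and (3) are preserved, in a dilate of $\Omega$, and $I_j$ and $\mathcal E_j$ are multiplied by the same factor. So we may assume that $j=0$ and $f(1)=1$.

Apply Lemma 4 with $z=\zeta(\log u)$. Since $|\nabla z|\le CP$, we have $E\le C\mathcal E_0$. By Lemma 3, $Y(zw)\le C\mathcal E_0$. Hence
$$|I_0|\le C(C\tau+C_\tau\varepsilon)\mathcal E_0 .$$
Choosing first $\tau$ and then $\varepsilon$, we obtain (12).

*Step 3: conclusion.* Each point of $\Omega$ lies in at most two of the sets $U_j$. So (10), (11) and (12) give
$$\frac12Q+\frac\delta2N\le\sum_jI_j\le2\eta(5Q+3N)\le\frac13Q+\frac\delta5N .$$
Thus $N=0$. △

REMARK 3. – Weighted Hessian estimates obtained from the differentiated equation are well known; see [8]. For $f=0$, the first estimate of Lemma 3 corresponds to the exponent $s=-2$ in the work of Sarsa [17], and our treatment of $\mathcal B$ follows hers. Her condition $s>-1-\frac{p-1}{n-1}$ admits $s=-2$ exactly when $p>n$.

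REMARK 4. – Uniqueness without monotonicity of $g$ is known, under various hypotheses, in a fixed domain for large $\lambda$ (see [9] and [1]). In Theorem 2 a single $\varepsilon$ serves for all domains and all $\lambda$. We do not obtain a necessary and sufficient condition when $p>n$.

The Laplacian always falls under Theorem 1. The next result shows that, in this case, the holes in its proof cannot be dispensed with. Put $d=\mathrm{dist}(\cdot,\partial\Omega)$, and consider Hardy's inequality
$$\int_\Omega\frac{\phi^2}{d^2}\le H\int_\Omega|\nabla\phi|^2\qquad(\phi\in W_0^{1,2}(\Omega)). \tag{13}$$
It holds with $H=4$ in convex domains [12], and with $H=16$ in simply connected plane domains [2].

**THEOREM 3.** – *Let $p=2$, $0\le\sigma<1$ and $M,H>0$. There is $\varepsilon=\varepsilon(n,\sigma,M,H)>0$ such that the conclusion of Theorem 2 holds for every $f\in\mathcal A(\sigma,M,\varepsilon)$, every $\lambda>0$ and every domain satisfying (13).*

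PROOF. In the proof of Theorem 2, the assumption $p>n$ was used only to get (12); the rest needs just $p\ge2$. Since (13) is invariant under dilations, we may again assume that $j=0$ and $f(1)=1$. Then (3) gives
$$g(\xi)\le2\quad(\xi\ge1),\qquad \tfrac12\xi^{-\delta}\le g(\xi)\le\xi^{-M-1}\quad(\xi\le1). \tag{14}$$

Fix $\rho>0$. We first show that
$$P\le C_\rho u\quad\text{in }\{d\ge\rho\}, \tag{15}$$
with $C_\rho$ independent of $\Omega$ and $u$. Let $d(x)>\rho/2$. Let $\psi$ be the principal Dirichlet eigenfunction of $B(x,\rho/2)$, with eigenvalue $\lambda_\rho$ and $\psi(x)=\max\psi=1$. Let $t$ be the largest number such that $t\psi\le u$ in this ball.

At a contact point $y$, which is interior, we have $\Delta(u-t\psi)(y)\ge0$, that is, $g(u(y))\le\lambda_\rho$. By (14),
$$u(x)\ge t\ge u(y)\ge\min\{1,(2\lambda_\rho)^{-1/\delta}\}.$$
Using (14) again, we get $0\le g(u)\le C_\rho$ in $\{d>\rho/2\}$. Harnack's inequality and the interior gradient estimate for $-\Delta u=g(u)u$ now give (15).

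Put $z_0=\zeta(\log u)$ and $z=z_0\min\{1,(d/\rho-1)^+\}$. By (13),
$$\Big|\int(z_0^2-z^2)uf(u)w\Theta\Big|\le C\int_{\{d<2\rho\}}(z_0w)^2\le C\rho^2H\int|\nabla(z_0w)|^2\le C\rho^2H\,\mathcal E_0 .$$
By (15), $P\le C_\rho$ on the support of $z$. So, by the second part of Lemma 3, $E+Y(zw)\le C_\rho\mathcal E_0$. Lemma 4 then gives
$$|I_0|\le\big(C\rho^2H+C_\rho(C\tau+C_\tau\varepsilon)\big)\mathcal E_0 .$$
Choosing $\rho$, $\tau$ and $\varepsilon$ in this order, we obtain (12). △

We end with an explicit family. For $j\in\mathbf N$, let $f_j$ vanish on $]-\infty,0]$ and put
$$f_j(\xi)=\xi^{\frac{p-1}2}\exp\Big(\frac pj\sin(j\log\xi)\Big)\qquad(\xi>0).$$
Then $f_j\in\mathcal A\big(\frac{p-1}2,\,2p,\,e^{2p/j}-1\big)$. The corresponding $g$ satisfies
$$\frac{\xi g'(\xi)}{g(\xi)}=p\cos(j\log\xi)-\frac{p-1}2,$$
so it increases on infinitely many intervals. Theorems 1, 2 and 3 therefore have the following consequences.

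**COROLLARY 1.** – *Fix $p>1$, and let $f=f_j$ with $j$ large enough. If $n<p$, then (1) has exactly one positive solution for every domain and every $\lambda>0$, and Ricceri's identity holds in every domain. If $n\ge p$, there is a domain in which Ricceri's identity fails and in which, for some $\lambda>0$, problem (1) has two positive solutions that both minimize the energy.*

**COROLLARY 2.** – *For $j$ large enough, the problem*
$$-\Delta u=\lambda\sqrt u\,\exp\Big(\frac2j\sin(j\log u)\Big)\ \text{ in }\Omega\subset\mathbf R^2,\qquad u=0\ \text{ on }\partial\Omega$$
*has exactly one positive solution for every $\lambda>0$ whenever the domain $\Omega$ is simply connected. It has at least two for some multiply connected domain and some $\lambda>0$.*
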